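# Gaussian Fluctuations with Finite Replica Symmetry Breaking: The Full Propagator of Convex Spherical Spin Glasses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a central limit theorem for the overlaps of spherical mixed $p$-spin models with any finite number of replica symmetry breaking steps. We assume zero external field, a convex covariance and a nondegenerate Parisi measure. Given the ultrametric tree formed by the replicas, the overlaps have Gaussian fluctuations of order $N^{-1/2}$. Their covariance is not the inverse of the replica Hessian. The two agree in the Replicon sector. In the Longitudinal-Anomalous sector the fluctuations of the Parisi block sizes insert an orthogonal projection into the Hessian, which we compute in the Replica Fourier Space. The one-step case, which includes the pure models with even $p\ge4$ at all temperatures below the transition, is worked out in closed form.

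## 1. Introduction

The replica solution of a mean-field spin glass is a saddle point in the space of overlap matrices [1]. Since the work of de Almeida and Thouless [2], the next step has been to expand to second order about it. The Hessian decides stability. Its inverse, the *propagator*, is read as the covariance of the overlap fluctuations and is the input of the loop expansion [3]. For broken replica symmetry the Hessian was block-diagonalized in Ref. [4], a calculation that the Replica Fourier Transform (RFT) [5] makes much simpler. Crisanti and De Dominicis [6] gave a systematic account of the RFT and computed the Hessian of the general spherical model with $R$ breaking steps, extending Ref. [7].

There are reasons to doubt that the inverse Hessian is the true covariance. Nieuwenhuizen [8] found that the specific heat comes out right only if the break points of the Parisi function also fluctuate. Ferrero, Parisi and Ranieri [9] derived the corrected longitudinal propagator of a truncated one-step model, and left its other components open. Related effects appear in finite-size corrections [10]. These propagator calculations are heuristic.

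Rigorous results on overlap fluctuations concern replica symmetric phases [11] and the spherical $2$-spin model [12]. In broken phases the geometry of the Gibbs measure is known in detail for pure and nearly pure models at very low temperature [13], and to leading order in general [14, 15]. We know of no limit theorem for the overlap fluctuations in these phases.

The aim of this work is to prove one, and to find all components of the propagator, for convex spherical models in zero field with a nondegenerate $R$-step Parisi measure. The mechanism is as follows. Each block of replicas has an ancestor, which is a local maximum of the Hamiltonian inside the ball. The energy of this ancestor fluctuates much less than $\sqrt N$. This gives one linear equation per block, which determines the fluctuation of the block size.

Section 2 introduces the model and the notation, and Section 3 states the theorem. In Section 4 we construct the ancestors. There we use the nested bands of Subag [14] and the idea of Huang and Sellke [15] of applying interpolation bounds to a conditioned Hamiltonian. In Section 5 we derive and solve the equations for the fluctuations. The longer calculations and the one-step case are in the Appendixes.

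## 2. The Spherical Model and the Replica Space

### 2.1 The model

For $x$ in the unit ball of $\mathbb R^N$ let
$$H(x)=\sqrt N\sum_{p\ge2}\gamma_p\sum_{i_1,\dots,i_p}J_{i_1\dots i_p}x_{i_1}\cdots x_{i_p},\qquad \xi(t)=\sum_{p\ge2}\gamma_p^2t^p,$$
with independent standard Gaussian couplings and $\xi(2)<\infty$. Thus $\mathbb E H(x)H(y)=N\xi(x\cdot y)$. The replicas $\sigma^1,\sigma^2,\dots$ are independent samples from the measure proportional to $e^{H}$ on the unit sphere. We write $\nu$ for the average over couplings and replicas.

Given $R\ge1$, numbers $0=q_0<\dots<q_{R+1}=1$ and block sizes $0=p_0<\dots<p_{R+1}=1$, let $\alpha=p_k$ on $[q_{k-1},q_k)$ and put
$$D(t)=\int_t^1\alpha,\qquad f(t)=\xi(t)-\int_0^t\frac{t-s}{D(s)^2}\,ds. \tag{1}$$

**Assumption (H).** The function $\xi$ is convex on $[-1,1]$. For some choice of these parameters, $f(q_k)=0$ and $f''(q_k)<0$ for $k=0,\dots,R$, and $f<0$ elsewhere on $[0,1)$.

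The Parisi measure $d\alpha$ is characterized by being supported on the maximizers of $f$ [17, Prop. 2.1]. So (H) asks that it have $R$ steps and that this condition hold strictly.

For a pure model $f''$ has at most two zeros, because $(\xi'')^{-1/2}-D$ is strictly convex (strictly monotone if $p=2$). Each gap $(q_{k-1},q_k)$ with $k\le R$ needs two zeros, so $R=1$. The same count shows that the one-step phase [7, 19] of the pure model with even $p\ge4$ satisfies (H). For phases with two steps see Ref. [20].

Write $D_k=D(q_k)$, $\lambda_k=\xi'(q_k)$, $\kappa_k=\xi''(q_k)$ and $\Delta_k=q_k-q_{k-1}$. For $k\le R$, (H) gives
$$\lambda_k=\int_0^{q_k}\frac{1}{D^2},\qquad \lambda_k-\lambda_{k-1}=\frac{\Delta_k}{D_{k-1}D_k}=\frac1{p_k}\Big(\frac1{D_k}-\frac1{D_{k-1}}\Big),\qquad \kappa_kD_k^2<1. \tag{2}$$
Let $E(q)=\frac12\int_0^q(\xi''D+1/D)$. Since $\int_0^{q_k}f''D=0$,
$$E_k:=E(q_k)=\int_0^{q_k}\frac1D=\int_0^{q_k}\xi''D=\lambda_kD_k+\int_0^{q_k}\alpha\xi'. \tag{3}$$
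The Crisanti–Sommers free energy is $E_{R+1}=E_R+\frac12\int_{q_R}^1\xi''D+\frac12\log(1-q_R)$.

### 2.2 Replica sums and their transform

A *tree* is a symmetric ultrametric array $a\cap b\in\{0,\dots,R\}$, with $a\cap a=R+1$. A *kernel* is a function of the tree formed by its indexes. Let $\delta_k(a,b)=1\{a\cap b\ge k\}$. As a function of one index $c$, a kernel is a linear combination of the $\delta_k(a,c)$. We define its sum by
$$\sum_c\delta_k(a,c)=p_k. \tag{4}$$
For nested integer block sizes this is an ordinary sum. Identities that are polynomial in the $p_k$ therefore carry over to our values.

Let $\mathcal P_1=\delta_1/p_1$ and $\mathcal P_j=\delta_j/p_j-\delta_{j-1}/p_{j-1}$ for $j\ge2$. These are mutually orthogonal projectors. A two-replica kernel with values $F_t$, $t=a\cap b$, and $F_0=0$ has the RFT
$$F=\sum_{j=1}^{R+1}F_{\hat j}\mathcal P_j,\qquad F_{\hat j}=\sum_{t\ge j}p_t(F_t-F_{t-1}). \tag{5}$$

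Let $Q_{ab}=q_{a\cap b}$ and $\Lambda_{ab}=\xi'(Q_{ab})$. Then $Q_{\hat j}=D_{j-1}$, and $(Q^{-1})_t=-\lambda_t$ for $t\le R$. Hence $\Lambda+Q^{-1}=\Omega I$ for a constant $\Omega$.

For $1\le k\le R$ let $Q^{[k]}_{ab}=\min(Q_{ab},q_k)$ and $\Lambda^{[k]}_{ab}=\xi'(Q^{[k]}_{ab})$. Their transforms are $D_{j-1}-D_k$ and $1/D_k-1/D_{j-1}$ for $j\le k$, and zero for $j>k$. It follows that
$$\Lambda^{[k]}Q=Q^{[k]}/D_k,\qquad \Lambda^{[k]}Q^{[l]}=Q^{[k\wedge l]}/D_k-D_l\Lambda^{[k\wedge l]}. \tag{6}$$

## 3. Gaussian Fluctuations

The Hessian of Ref. [6] is the kernel
$$A^{ab;cd}=-\xi''(Q_{ab})\,\delta_{(ab),(cd)}+Q^{-1}_{ac}Q^{-1}_{bd}+Q^{-1}_{ad}Q^{-1}_{bc},\qquad a\ne b,\ c\ne d. \tag{7}$$
Such kernels are multiplied with the sum $\frac12\sum_{c\ne d}$.

For $1\le j\le R+1$ put $D^{(j)}(t)=D(\max(t,q_{j-1}))$ and
$$\langle u,v\rangle_j=\int_0^{q_R}\frac{u\,v}{D^2D^{(j)}},\qquad \chi_r=1_{[0,q_r]},\qquad h^j_k=(D^{(j)}-D_k)_+. \tag{8}$$
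Let $\Pi_j$ be the orthogonal projection, for this scalar product, onto the span of $h^j_j,\dots,h^j_R$. In particular $\Pi_{R+1}=0$. With $r=a\cap b$ and $s=c\cap d$, the *corrected Hessian* is
$$\widetilde A^{ab;cd}=A^{ab;cd}+\sum_{j=1}^R\langle\chi_r,\Pi_j\chi_s\rangle_j\,\big[\mathcal P_j(a,c)+\mathcal P_j(a,d)+\mathcal P_j(b,c)+\mathcal P_j(b,d)\big]. \tag{9}$$
We describe it using the four-replica RFT of Ref. [6, Secs. 4.4 and 5.2].

• *The Replicon sector.* The correction has no Replicon part. Both kernels have the eigenvalues
$$A^{r,r}_{\hat k,\hat l}=\frac1{D_{k-1}D_{l-1}}-\kappa_r>0,\qquad k,l>r. \tag{10}$$

• *The Longitudinal-Anomalous (LA) sector.* As shown in Appendix D,
$$A^{r,s}_{\hat j}=-4\langle\chi_r,\chi_s\rangle_j,\qquad \widetilde A^{r,s}_{\hat j}=-4\langle\chi_r,(1-\Pi_j)\chi_s\rangle_j. \tag{11}$$
By Ref. [6], the remaining eigenvalues of $\widetilde A$ are those of the blocks
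$$\delta_{r,s}\,A^{r,r}_{\widehat{r+1},\widehat{\max(j,r+1)}}-\tfrac14\widetilde A^{r,s}_{\hat j}\,\big(p^{(j-1)}_{s+1}-p^{(j-1)}_s\big),\qquad 0\le r,s\le R.$$
Here $p^{(i)}_s=p_s$ for $s\le i$ and $p_s^{(i)}=2p_s$ for $s>i$. The block $j=0$ equals the block $j=1$.

By Eqs. (10) and (11), each block is similar to a positive definite matrix. The product of the characteristic polynomials of all sectors annihilates $\widetilde A$ for integer block sizes, and hence for ours. Its constant term is nonzero, so $\widetilde A$ has an inverse kernel. The same argument applies to $A$.

We now return to the model. If $\xi$ is even, we first go through the replicas in order and reverse $\sigma^a$ whenever its overlap with an earlier replica is below $-q_1/2$. In all cases, for $a\neq b$ let $a\cap b$ be the index of the point of $\{q_0,\dots,q_R\}$ nearest to $\sigma^a\cdot\sigma^b$. Put
$$X_{ab}=\sqrt N\,(\sigma^a\cdot\sigma^b-q_{a\cap b}),\qquad X_{aa}=0.$$

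**Theorem.** *Assume (H) and fix $n$. As $N\to\infty$, the array $(a\cap b)_{a,b\le n}$ converges in law under $\nu$ to the tree of the Ruelle cascade with parameters $p_1,\dots,p_R$. Conditionally on any tree, $(X_{ab})_{a<b\le n}$ converges in law, with all moments, to the centered Gaussian vector with covariance*
$$\lim_{N\to\infty}\nu\big[X_{ab}X_{cd}\mid\text{tree}\big]=(\widetilde A^{-1})^{ab;cd}.$$

The Replicon components of this covariance are the reciprocals of Eq. (10), as for $A^{-1}$. However $\Pi_j\chi_R\ne0$ for $j\le R$, so $\widetilde A^{-1}\ne A^{-1}$ for every model satisfying (H).

## 4. The Tree of Ancestors

An event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $e^{-N^c}$ for some $c>0$. The exponents $\epsilon,\epsilon'$ are arbitrarily small, and $c$ may depend on them.

Let $\mathbb S_l=\{|x|^2=q_l\}$. At $m\in\mathbb S_k$ put $\rho=m\cdot\nabla H/(Nq_k)$, and let $W$ be the restriction of $\nabla^2H/N$ to $m^\perp$. Set
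$$G=(\rho-W)^{-1}\ \text{on }m^\perp,\qquad Gm=0,\qquad \mathcal D=N^{-1}\operatorname{Tr}G,\qquad \rho_k=1/D_k+\kappa_kD_k.$$
By Eq. (2), $\rho_k>2\sqrt{\kappa_k}$.

**Proposition 1.** *The following holds w.o.p. under $\nu$. The array $a\cap b$ is a tree and $|X_{ab}|\le N^\epsilon$. For $1\le k\le R$ each replica $e$ has an ancestor $m$, a local maximum of $H$ on $\mathbb S_k$, shared by all replicas $a$ with $a\cap e\ge k$. It satisfies*
$$|H(m)-NE_k|+\|G\|\le N^\epsilon,\qquad |m\cdot\sigma^c-Q^{[k]}_{ec}|+|\rho-\rho_k|+|\mathcal D-D_k|\le N^{-1/2+\epsilon}. \tag{12}$$
*On a set of overwhelming probability, $m$ is a function of $(H,\sigma^e)$ that is Lipschitz in $H\in C^3$, with a constant polynomial in $N$.*

### 4.1 Weights, bands and paths

Outside an exponentially unlikely event, $H$ and its derivatives up to order four have norm $O(N)$ on the ball. This also holds for the conditioned fields below [15, Prop. 2.12]. We always work on this event.

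A *slice* of $\mathbb S_l$ is a set $\{x\in\mathbb S_l:Px=u\}$, where $P$ is an orthogonal projection of rank at most $R+1$. The *weight* of a subset $\mathcal A$ of a slice is
$$w_l(\mathcal A)=\sup_{\mathcal A}e^{H-NE_l}\quad(l\le R),\qquad w_{R+1}(\mathcal A)=(1-|u|^2)^{N/2}\int_{\mathcal A}e^{H-NE_{R+1}},$$
where the integral uses the normalized measure of the slice. A set is *negligible* if its weight is at most $e^{-N^c}$.

• *Interpolation.* Let $\mathcal H$ be a centered Gaussian field on $\{|y|^2=a\}$, in dimension $N-O(1)$, with covariance $N\zeta(y\cdot y')$. Assume that $\zeta$ is nonconstant, has nonnegative coefficients and is convex on $[-a,a]$. Let $\ell$ be concave and piecewise affine on $[0,a]$, with slopes at most $-\theta<0$. Then
$$\frac1{\theta N}\log\mathbb E\,\mathcal Z^\theta\le\frac12\Big[\theta\zeta(0)+\zeta'(0)\ell(0)+\int_0^a\Big(\zeta''\ell+\frac1\ell\Big)\Big]+C\frac{\log N}N \tag{13}$$
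in each of two cases:

- $\mathcal Z=\max e^{\mathcal H}$ and $\ell(a)>0$.
- $\mathcal Z=a^{N/2}\int e^{\mathcal H}$ and $\ell(t)=a-t$ on some $[\hat a,a]$. Here $\int_{\hat a}^a1/\ell$ stands for $\log(a-\hat a)$.

This is Guerra's bound [16, 17]; see Appendix A. Taking $\ell=D$ gives, w.o.p.,
$$w_l(\mathbb S_l)\le e^{N^\epsilon}. \tag{14}$$

• *Projection.* To project $x\in\mathbb S_l$ on a slice, replace $Px$ by $u$ and rescale $x-Px$. Let $\mathcal A$ lie in a slice whose radius is bounded below. Let $\mathcal A^\tau$ be the set of $x$ with $|Px-u|\le\tau$ that project into $\mathcal A$. For small $\tau$,
$$w_l(\mathcal A^\tau)\le N^Ce^{CN\tau^2}\,[w_l(\mathcal A)\,w_l(\mathbb S_l)]^{1/2}. \tag{15}$$
Indeed, for a fixed direction of $x-Px$, the logarithm of the density has Hessian $O(N)$ in the variable $Px$. Its value at $u+v$ therefore exceeds the mean of its values at $u$ and $u+2v$ by at most $CN|v|^2$. For $l=R+1$ one then applies the Cauchy–Schwarz inequality. Thus negligible sets remain negligible when thickened by $N^{-1/2+\epsilon'}$, if $\epsilon'$ is small enough.

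• *Paths.* Let $m_0=0$ and $m_j=m_{j-1}+\sqrt{\Delta_j}\,\mathbf e_j$, with orthonormal $\mathbf e_j$. The *band* of $m_j$ is $m_j+\{\mathbf e_1,\dots,\mathbf e_j\}^\perp$.

- The sequence $(m_1,\dots,m_k)$, $k\le R$, is a *path* if each $m_j$ is a local maximum of $H$ on the intersection of $\mathbb S_j$ with the band of $m_{j-1}$.
- A path of length $R$ can be *completed* by any point $m_{R+1}\in\mathbb S_{R+1}$ of its last band.
- A path is *$\epsilon$-sharp* if the excesses $\mathcal E_j=H(m_j)-NE_j$, $j\le R$, satisfy $|\mathcal E_j|\le N^\epsilon$.
- A point $x\in\mathbb S_l$ *follows* a path of length $l-1$ if $|x\cdot\mathbf e_j-\sqrt{\Delta_j}|\le\delta$ for all $j<l$. Here $\delta$ is a small constant.

When $\nabla H(m_j)$ is conditioned to be orthogonal to the band, $H-H(m_j)$ on the band is a spherical model with mixture $\xi(q_j+t)-\xi(q_j)-\lambda_jt$. After rescaling, this *band model* satisfies (H) with $R-j\ge0$ steps and with $f$ replaced by $f(q_j+\cdot)$. For $j\ge1$ it is not even.

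• *Counting paths.* At a fixed $m\in\mathbb S_1$ the pair $(H(m),\rho)$, the tangential gradient $\nabla_\perp H$ and the matrix $W$ are independent. Moreover $W$ is a GOE matrix with spectral edge $2\sqrt{\kappa_1}$ [15, Lemma 2.14]. For rotation-invariant $F(H,m)\ge0$, the Kac–Rice formula [21] for the sum over local maxima reads
$$\mathbb E\sum_mF=N^{O(1)}(eq_1/\lambda_1)^{N/2}\,\mathbb E\big[\det(\rho-W)1_{\rho>W}F\mid\nabla_\perp H(m)=0\big]. \tag{16}$$

Fix $d$ near $D_1$. Let $z(t)>0$ be smooth, equal to $1/d+\kappa_1d-t$ up to slightly beyond $2\sqrt{\kappa_1}$, and constant for large $t$. Sum the inequality $\log(\rho-t)\le\log z+(\rho-t)/z-1$ over the eigenvalues $t$ of $W$. Smooth Lipschitz linear statistics of the GOE have bias $O(1)$ and Gaussian tails of width $O(1)$. Hence
$$\log\det(\rho-W)\le N\big(d\rho-1-\log d-\kappa_1d^2/2\big)+\Xi, \tag{17}$$
where $\Xi=\Xi(W)\ge0$ has Gaussian tails, uniformly in $N$. If $d=D_1$, $|\rho-\rho_1|\le N^{-1/2}$ and $W$ has no outlier, the reverse inequality holds with $-\Xi$.

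Define the *planted law* $\mathbb P^*$ of a path of length $k\le R+1$ as follows. Fix the $\mathbf e_j$, condition each $m_j$ with $j\le\min(k,R)$ to be critical, and tilt by
$$\exp\sum_{j\le k}\big\{p_j[H(m_j)-H(m_{j-1})]+D_j\,\partial_{\mathbf e_j}H(m_j)/\sqrt{\Delta_j}\big\}.$$
For $k=1$ and $d=D_1$, Eqs. (2) and (3) show that the normalization of the tilt, times the constants in Eqs. (16) and (17), is $N^{O(1)}e^{Np_1E_1}$. Under $\mathbb P^*$ the means of $H(m_1)$ and $\rho$ are $NE_1$ and $\rho_1$.

Iterate this in the band models. Later conditionings and tilts change an earlier Hessian by a matrix of bounded rank, so the variables $\Xi$ keep bounded exponential moments. By the Cauchy–Schwarz inequality, for any rotation-invariant property $\mathcal B$ of $H$ and the path,
$$\mathbb E\,\#\{\text{paths with all }|\mathcal E_j|\le t\text{ that satisfy }\mathcal B\}\le N^Ce^{Ct}\,\mathbb P^*(\mathcal B)^{1/2}. \tag{18}$$
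For completed paths, $m_{R+1}$ is counted with its weight.

So there are at most $e^{CN^{\epsilon'}}$ $\epsilon'$-sharp paths w.o.p. A property that holds w.o.p. under $\mathbb P^*$ holds w.o.p. for all of them, if $\epsilon'$ is small enough. For completed paths, a negligible set of completions is excepted. For instance, on its band sphere $H$ has Hessian at most $-cN$ in a cap of fixed size around each $m_j$, $j\le R$.

**Lemma 2.** *(i) Plant a path of length $k$, and let $\mathcal A_s=\{x\in\mathbb S_l:\ x\perp\mathbf e_1,\dots,\mathbf e_{k-1},\ x\cdot m_k=s\}$, with $|s|\le\Delta_k$. If $k=1\le R$, exclude a fixed neighborhood of $s=q_1$, and also of $-q_1$ if $\xi$ is even. There are $\theta,c>0$ such that, for slices whose radius is bounded below,*
$$\mathbb E^*w_l(\mathcal A_s)^\theta\le N^Ce^{-cNs^2}. \tag{19}$$

*(ii) For $l\ge2$ let $\mathcal A_s(m)=\{x\in\mathbb S_l:x\cdot m=s\}$, where $m$ ranges over the local maxima on $\mathbb S_1$. There are $c>0$ and $0<b<p_2-p_1$ such that, for $s$ near $q_1$,*
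$$\mathbb E\sum_me^{-b\mathcal E_1}\,w_l(\mathcal A_s(m))^{p_1+b}\le N^Ce^{-cN(s-q_1)^2}. \tag{20}$$

The proofs are in Appendixes B and C. By the derivative bounds, Markov's inequality on a grid of mesh $1/N$ controls all $s$ at once. In (i), $\theta$ and $c$ do not depend on the lower bound for the radius. Slices of small radius are therefore controlled by continuity if $l\le R$, and by their volume if $l=R+1$. Continuity also allows $|s|\le\Delta_k+o(1)$.

### 4.2 The free energy

**Lemma 3.** *W.o.p., $w_{R+1}(\mathbb S_{R+1})\ge e^{-N^\epsilon}$.*

We first bound $\pi=\mathbb P(\max_{\mathbb S_1}H\le NE_1-N^{3\epsilon})$. Construct a planted field $H^*$ from $H$ by Gaussian regression: set $\nabla_\perp H(m)$ to zero, and replace $(H(m),\rho)$ by an independent tilted sample. With $s=x\cdot m$,
$$H(x)-H^*(x)=\xi'(s)\,x\cdot\nabla_\perp H(m)/\lambda_1+O(Ns^2),$$
and $\nabla_\perp H(m)$ is independent of $H^*$. The following three facts hold w.o.p.

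- On the zone $|s|\le N^{-1/2+\epsilon}$ we have $H^*\le\max H+CN^{2\epsilon}$. To see this, evaluate the last formula at the maximizer of $H^*$ in the zone.
- In a small cap around $m$ the only maximizer of $H^*$ is $m$, by concavity. The same holds at $-m$ if $\xi$ is even.
- Elsewhere $H^*\le NE_1-cN^{2\epsilon}$, by Eq. (19).

The event $\{|H^*(m)-NE_1+N^\epsilon|\le1,\ |\rho-\rho_1|\le N^{-1/2}\}$ is independent of $H$ and has probability at least $cN^{-1/2}$. So with probability at least $c\pi N^{-1/2}-e^{-N^c}$ this event occurs, $\Xi\le N^{\epsilon/2}$, and $m$ is the unique maximizer of $H^*$ up to sign. At most two points can have the last property. Equation (16) and the reverse of Eq. (17) give
$$2\ge e^{p_1N^\epsilon/2}\big(c\pi N^{-1/2}-e^{-N^c}\big).$$
Hence $\pi\le e^{-N^{c'}}$.

Next consider a model with $R=0$. Let $w$ be its total weight and $\pi=\mathbb P(w\le e^{-N^{3\epsilon}})$. Now $H^*=H+N\xi(s)$, and $\mathbb E^*[1/w]=1$ by rotation invariance. The planted weight of the zone is at most $e^{CN^{2\epsilon}}$ times the unplanted total weight. That of its complement is at most $e^{-cN^{2\epsilon}}$ w.o.p. Therefore $1\ge\frac12e^{cN^{2\epsilon}}(\pi-e^{-N^c})$, and again $\pi\le e^{-N^{c'}}$.

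Apply these two bounds in the successive band models, using Eqs. (14) and (18) and choosing the exponents from the last level to the first. This gives a sharp path whose last band has weight at least $e^{-N^\epsilon}$. Thickening that band by $1/N$ costs a polynomial factor. (QED)

In particular, replicas avoid negligible sets w.o.p.

### 4.3 Every replica follows a path

**Lemma 4.** *W.o.p., the points of $\mathbb S_{R+1}$ that follow no path form a negligible set.*

Let $y_{R+1}=\sigma$ and
$$U(\sigma)=\max_{y_k\in\mathbb S_k,\ k\le R}\Big\{\sum_{k\le R}\big(H(y_k)/N-E_k\big)-\sum_{1\le i<j\le R+1}|y_i\cdot y_j-q_i|\Big\}.$$
We first show that $\{U\le-\eta\}$ has exponentially small Gibbs measure for each $\eta>0$. Let $F_N(\tau)=N^{-1}\mathbb E\log\int e^{H-\tau NU}$. The function $NU$ is $C\sqrt N$-Lipschitz in the couplings. By Gaussian concentration and Markov's inequality, it suffices to prove
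$$\lim_{\tau\downarrow0}\limsup_N\,[F_N(\tau)-F_N(0)]/\tau\le0.$$

Suppose this fails. Add to $H-\tau NU$ the independent perturbation of size $o(N)$ of Ref. [18, Thm. 3.2]. It enforces the Ghirlanda–Guerra identities for bounded test functions that do not depend on the perturbation. By convexity in $\tau$, we obtain a sequence $N\to\infty$, $\tau\to0$ along which the identities hold and the mean of $U$ has a negative limit.

The limiting overlaps are then nonnegative and ultrametric, and are those of a Ruelle cascade [18, Ch. 2]. Call its distribution function $\bar\alpha$, and let $\bar D(t)=\int_t^1\bar\alpha$. Events of exponentially small Gibbs probability remain unlikely along the sequence. In particular $d\bar\alpha$ is supported away from $1$, by a volume bound.

Let $q>0$ be in this support. Condition on the event, of positive limiting probability, that $M$ replicas have all their overlaps close to $q$. Let $y$ be their mean. Limits below are taken along the sequence, and then as the tolerance goes to zero and $M\to\infty$.

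We use Subag's uniform concentration estimate [14]. For small $\delta'$ and large $M$, with probability tending to one and uniformly in $|x|^2=q$, the integral of $\exp\sum_{a\le M}[H(\sigma^a)-H(x)]$ over the set
$$|\sigma^a\cdot x-q|\le\delta',\qquad |\sigma^a\cdot\sigma^b-q|\le\delta'\quad(a\neq b)$$
is at most $e^{MN(\mathcal F(q)+\eta)}$. Here $\mathcal F(q)$ is the free energy, volume included, of the band with mixture $\xi(q+t)-\xi(q)-\xi'(q)t$.

By Eq. (13), $\mathcal F(q)\le E_{R+1}-E(q)$. Sum the estimate over a net of $e^{CN}$ points $x$, with $C$ independent of $M$, and use Lemma 3. This gives $H(y)/N\ge E(q)-o(1)$.

On the other hand, Eq. (13) gives $H(x)/N\le E(|x|^2)+o(1)$ near this sphere. Replacing $\ell=D$ by $D+\varepsilon(q-t)$ changes that bound by $\varepsilon f(q)/2+O(\varepsilon^2)$. So $f(q)=0$, and $q$ is one of the $q_k$. Moreover $y$ nearly maximizes $H(x)/N-E(|x|^2)$ on its ray. Using Eqs. (2) and (3),
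$$\frac{H(y)}N\to\int_0^q\xi''D,\qquad \frac{y\cdot\nabla H(y)}N\to2qE'(q)=\int_0^q(t\xi')''D.$$
Equation (13) for multiples of $H$, together with Lemma 3, also gives $H(\sigma)/N\to\int_0^1\xi''D$.

These three quantities can also be computed by Gaussian integration by parts. The penalty contributes $O(M\tau)$. The Ghirlanda–Guerra identities turn the main term into the sum (4) with the block sizes of $\bar\alpha$. For $\zeta=\xi$ or $\zeta=t\xi'$ this sum is
$$\sum_c\zeta(y\cdot\sigma^c)\to\int_0^q\bar\alpha\zeta'+\zeta'(q)\bar D(q)=\int_0^q\zeta''\bar D.$$
Thus, for every $q$ in the support,
$$\int_0^q\xi''(D-\bar D)=0,\qquad\int_0^qt\xi'''(D-\bar D)=0, \tag{21}$$
and the first equality also holds for $q=1$.

Above the support $\bar D=1-t\ge D$, so $\bar D=D$ there. Now descend through the gaps of the support, ending at $0$. On each gap $D-\bar D$ is concave and vanishes at the right end, so it changes sign at most once. If the model is not pure, $t\xi'''/\xi''$ is strictly increasing, and Eq. (21) forces $D=\bar D$ on the gap. If it is pure, then $R=1$, the difference is affine, and the first equality suffices. Hence $\bar\alpha=\alpha$.

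Consider the tree in which $M$ replicas branch separately from replica $1$ at each level $k=1,\dots,R$. On this tree their rescaled means show that $U(\sigma^1)\ge-o(1)$. By the Ghirlanda–Guerra identities, $U(\sigma^1)$ is asymptotically independent of the tree. This contradicts the negative limit of its mean.

Finally let $U(\sigma)\ge-\eta$. By Eq. (14), every term in $U$ is $O(\eta)$. The component of $\{H>N(E_1-C\eta)\}\subset\mathbb S_1$ containing $y_1$ contains a local maximum $m_1$. Use Eq. (19), and Eq. (18) with $t=C\eta N$. For any fixed $\delta'$ and small enough $\eta$, they show that this component avoids $\delta'\le x\cdot m_1\le q_1-\delta'$. So $y_1$ is close to $m_1$, and $y_2$ is close to its band. Repeat in the band models, choosing the tolerances from the last level to the first. This gives a path that $\sigma$ follows. (QED)

### 4.4 Proof of Proposition 1

*Step 1: followed paths are sharp.* We claim that, outside a negligible subset of $\mathbb S_l$, every path followed by $x$ is $\epsilon$-sharp and satisfies $|x\cdot\mathbf e_j-\sqrt{\Delta_j}|\le N^{-1/2+\epsilon}$ for all $j<l$.

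For $j=1$ this follows from Eq. (20), the bound $\mathcal E_1\le N^{\epsilon'}$ of Eq. (14), and the inequality $(\sum w)^{p_1+b}\le\sum w^{p_1+b}$. Assume the claim below level $j$, with a much smaller exponent $\epsilon'$. By Eq. (18), the case $j=1$ holds in the band models of all $\epsilon'$-sharp paths of length $j-1$. Project $x$ on these bands, apply Eq. (15), and sum over the paths. This proves the claim at level $j$.

*Step 2: distinct branches are orthogonal.* Complete each path followed by a replica with the projection of that replica on the last band. Consider two $\epsilon'$-sharp paths, possibly completed by distinct replicas, that agree exactly up to level $r$. If $\xi$ is even and $\mathbf e_1'=-\mathbf e_1$, reverse one of them first. We claim that w.o.p., for $\epsilon'$ small enough,
$$|\mathbf e_k\cdot\mathbf e'_l|\le N^{-1/2+\epsilon}\qquad(k,l>r).$$

We use induction on $k+l$. By symmetry assume $\Delta_l<\Delta_k$, or $\Delta_l=\Delta_k$ and $l\le k$. By the induction hypothesis with a smaller exponent $\epsilon_1$, the point $m'_l$ lies within $CN^{-1/2+\epsilon_1}$ of $m_r+\{\mathbf e_1,\dots,\mathbf e_{k-1}\}^\perp$. Its projection there lies in the slice $\mathcal A_s$ of the band model of $m_r$, with
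$$s=\sqrt{\Delta_k\Delta_l}\;\mathbf e_k\cdot\mathbf e'_l+O(N^{-1/2+\epsilon_1}),\qquad|s|\le\Delta_k+o(1).$$

By our choice of $k$ and $l$, the neighborhoods excluded in Lemma 2(i) can be reached only if $k=l=r+1\le R$. In that case concavity would give $m'_l=m_k$, which is false.

By Eqs. (19), (18) and (15), the points that project into the remaining slices with $|s|\ge cN^{-1/2+\epsilon}$ form a negligible set. If $l\le R$, this set cannot contain $m'_l$, whose weight is at least $e^{-N^{\epsilon'}}$. If $l=R+1$, we apply the argument to the replica itself, which is close to $m_l'$ by Step 1 and avoids the set w.o.p. This proves the claim.

With Lemma 4, it follows that w.o.p. each replica follows exactly one path, the array $a\cap b$ is the tree of these paths, and $|X_{ab}|\le N^\epsilon$.

*Step 3: the ancestors.* Let $m_k$ lie on the path of $\sigma^e$, and let $m$ maximize $H$ on $\{x\in\mathbb S_k:|x-m_k|\le\delta\}$. The points of this cap follow $(m_1,\dots,m_{k-1})$. Combine Step 1 for $l=k$, Eq. (15), and concavity on the band sphere. They give $c>0$ such that every point of the cap with $H\ge NE_k-N^c$ is within $N^{-1/2+\epsilon}$ of $m_k$.

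By Step 1 we may assume $H(m_k)\ge NE_k-N^c/2$. So at distance $3N^{-1/2+\epsilon}$ from $m$, the value of $H$ has dropped by at least $N^c/2$. Taylor's formula gives $\rho-W\ge N^{-2\epsilon}$ at $m$. The third-derivative bound then shows that $m$ is the only critical point within that distance.

Under $\mathbb P^*$, the GOE estimates give $\rho_k$ and $D_k$ for the radial derivative and the resolvent trace of the band model at $m_k$, within $N^{-1/2+\epsilon}$ w.o.p. The derivative bounds and eigenvalue interlacing transfer both estimates to $m$. This proves Eq. (12), after renaming $\epsilon$.

Under a change of $H$ of size $N^{-C}$, the implicit function theorem continues both the path and $m$. By the uniqueness just proved, this continuation is the ancestor whenever the new $H$ is also in the good set. This gives the Lipschitz property. (QED)

## 5. The Fluctuation Equations

An *observable* $\Phi$ is a function of the tree of finitely many replicas, times a polynomial in their $X_{ab}$. We extend functions of the tree smoothly in the overlaps. We extend $m,\rho,G$ to Lipschitz functions of $H$, with polynomial bounds and $|m|\le1$. On the set of Proposition 1 their derivatives are almost everywhere those given by the implicit function theorem. The complement contributes $O(e^{-N^c})$ to all averages, and we ignore it.

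For even $\xi$, the reversed replicas are exchangeable up to the same error, and their signs are locally constant. So the calculation below covers this case too.

If an expression involves the replicas $1,\dots,n$ besides $c$, put
$$\sum_c^*F(c)=\sum_{c\le n}F(c)-nF(n+1).$$
By exchangeability, under $\nu$ this is unchanged when $n$ is increased, and repeated sums commute.

Write $H(x)=J\cdot\psi(x)$, so that $\psi(x)\cdot\psi(y)=N\xi(x\cdot y)$. For a vector field $V$ on the space of couplings, Gaussian integration by parts gives
$$\nu[\Phi\,J\cdot V]=\nu\Big[\Phi\Big(\sum_c^*V\cdot\psi(\sigma^c)+\operatorname{div}V\Big)+\partial_V\Phi\Big]. \tag{22}$$

We write $F\approx F'$ if $\nu[\Phi(F-F')]\to0$ for every observable $\Phi$. The symbol $\partial_{ab}$ may appear as a term. It contributes $\nu[\partial\Phi/\partial X_{ab}]$, and $\partial_{aa}=0$. Such relations may be multiplied by kernels and summed with $\sum^*$.

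### 5.1 Identities at an ancestor

Let $m$ be the ancestor of replica $e$ at level $k$. Then $\partial m/\partial J=G\nabla\psi(m)/N$. At $m$ we have
$$\partial_i\psi\cdot\partial_j\psi=N(\lambda_k\delta_{ij}+\kappa_km_im_j),$$
$$\partial_{ij}\psi\cdot\partial_l\psi=N\kappa_k(m_i\delta_{jl}+m_j\delta_{il})+N\xi'''(q_k)m_im_jm_l.$$
In Eq. (22) take for $V$, in turn,
$$\psi(m),\qquad m\cdot\nabla\psi(m),\qquad \sigma^b\cdot\nabla\psi(m),\qquad N^{-1}\operatorname{Tr}[G\nabla^2\psi(m)].$$
Use $\nabla H(m)=N\rho m$. When averaged against an observable, the following hold up to $O(N^{-1+\epsilon})$:
$$H(m)/N-\lambda_k\mathcal D=\sum_c^*\xi(m\cdot\sigma^c), \tag{23a}$$
$$q_k(\rho-\kappa_k\mathcal D)-\lambda_k\mathcal D=\sum_c^*(m\cdot\sigma^c)\,\xi'(m\cdot\sigma^c), \tag{23b}$$
$$(m\cdot\sigma^b)(\rho-\kappa_k\mathcal D)=\sum_c^*\xi'(m\cdot\sigma^c)\,\sigma^c\cdot\sigma^b, \tag{23c}$$
$$\mathcal D(\rho-\kappa_k\mathcal D)=1. \tag{23d}$$

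Only the last needs comment. There $J\cdot V=\rho\operatorname{Tr}G-(N-1)$, and $V\cdot\psi(\sigma)=\xi''(m\cdot\sigma)\,\sigma\cdot G\sigma=O(N^\epsilon)$. At fixed $m$, the dependence of $G$ on $J$ contributes $\kappa_k[(\operatorname{Tr}G)^2+\operatorname{Tr}G^2]/N$ to the divergence. In the contribution from the motion of $m$, the term $\partial_{ijl}\psi\cdot\partial_{l'}\psi$ drops out because $Gm=0$. The remaining term is $-2\kappa_k\operatorname{Tr}G^2/N$, because $\sum_im_i\partial_lG_{ij}=-G_{lj}$ in tangent directions. This gives Eq. (23d).

### 5.2 The block sizes

Put $y_c=Q^{[k]}_{ec}$, $Y_c=\sqrt N(m\cdot\sigma^c-y_c)$ and $z=\sqrt N(\mathcal D-D_k)$. Expand Eq. (23a) using Eqs. (3) and (12):
$$\sum_{j\le k}[\xi(q_j)-\xi(q_{j-1})]\,\sqrt N\Big(\sum_c^*\delta_j(e,c)-p_j\Big)\approx-\sum_c^*\xi'(y_c)Y_c-\lambda_kz. \tag{24}$$
The energy does not appear, because $H(m)-NE_k=o(\sqrt N)$. This is the step that produces the correction.

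Suppose that $\Phi$ also contains a polynomial in the variables $Y,z$ of any ancestors. Then $\partial_V\Phi=O(N^{1/2+\epsilon})$ for $V=\psi(m)$, and we still obtain
$$\nu\Big[\Phi\Big(\sum_c^*\delta_j(e,c)-p_j\Big)\Big]=O(N^{-1/2+\epsilon}). \tag{25}$$
So in terms of order one, a sum $\sum^*$ that acts only on kernels may be replaced by the sum (4). For functions of the tree alone, Eq. (25) gives the Ghirlanda–Guerra identities. They determine the law of the Ruelle cascade, which charges every tree [18].

The system (24) is triangular. Solving it gives $\sqrt N(\sum_c^*\delta_j(e,c)-p_j)\approx\eta_j(e)$, where $\eta_j(e)$ is linear in the $Y,z$ and depends only on the block of $e$ at level $j$. Put $\eta_{R+1}=0$ and
$$\mu_l=\eta_l/p_l-\eta_{l+1}/p_{l+1},\qquad 1\le l\le R.$$

Let $F(c)$ be a kernel that vanishes when $a\cap c=0$ for all its other indexes $a$. Let $F^{[l]}(e')$ be obtained by replacing each $a\cap c$ by $\min(l,a\cap e')$. Then
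$$\sqrt N\Big(\sum_c^*F-\sum_cF\Big)\approx\mu[F]:=\sum_{l=1}^R\sum_{e'}^*\mu_l(e')F^{[l]}(e'). \tag{26}$$
By linearity it is enough to check this for $F=\delta_j(a,\cdot)$. For $j=R+1$ both sides vanish. Otherwise the right side telescopes to $\eta_j(a)\sum^*_{e'}\delta_j(a,e')/p_j$, and Eq. (25) applies.

### 5.3 The equation for the overlaps

Let $O_{ab}=\sigma^a\cdot\sigma^b$ and
$$S_{ab}=\sqrt N\Big[\sum_c^*\xi'(O_{ac})O_{cb}+\delta_{ab}-\Omega\,O_{ab}\Big].$$
Integrate by parts in $\sigma^a$ along the tangent field $\sigma^b-O_{ab}\sigma^a$, whose divergence is $-(N-1)O_{ab}$ for $b\neq a$. Then apply Eq. (22). The result is
$$S_{ab}+\sum_d^*\partial_{ad}\,Q_{db}\approx Q_{ab}\Big(S_{aa}+\sum_d^*\partial_{ad}\,Q_{da}\Big),$$
which is trivially true for $a=b$ as well. Multiply by $Q^{-1}$ on the right. The right side becomes diagonal, so $(SQ^{-1})_{ab}\approx-\partial_{ab}$ for $a\ne b$.

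Since $\Lambda+Q^{-1}=\Omega I$, Taylor expansion and Eq. (26) give
$$S_{ab}\approx\sum_c^*\big[\xi''(Q_{ac})X_{ac}Q_{cb}-Q^{-1}_{ac}X_{cb}\big]+\sum_k\sum_e^*\mu_k(e)\Lambda^{[k]}_{ea}Q^{[k]}_{eb}.$$
By Eq. (6), $Q^{[k]}Q^{-1}=D_k\Lambda^{[k]}$. Therefore
$$(AX)_{ab}-\sum_k\sum_e^*B_k(ab;e)\,\mu_k(e)\approx\partial_{ab},\qquad B_k(ab;e)=D_k\Lambda^{[k]}_{ea}\Lambda^{[k]}_{eb}. \tag{27}$$
With fixed block sizes, this equation would give the covariance $A^{-1}$.

### 5.4 The equation for the block sizes

Equation (23d) gives $\sqrt N(\rho-\kappa_k\mathcal D-1/D_k)\approx-z/D_k^2$. The linearizations of Eqs. (23a)–(23c) are then
$$\sum_c^*\xi'(y_c)Y_c+\lambda_kz+\mu[\xi(y)]\approx0, \tag{28a}$$
$$\sum_c^*[\xi'(y_c)+y_c\xi''(y_c)]Y_c+(q_k/D_k^2+\lambda_k)z+\mu[y\xi'(y)]\approx0, \tag{28b}$$
$$\sum_c^*\big[\xi''(y_c)Y_cQ_{cb}+\xi'(y_c)X_{cb}\big]-Y_b/D_k+y_bz/D_k^2+\mu[\xi'(y)Q_{\cdot b}]\approx0. \tag{28c}$$
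Multiply Eq. (28c) by $D_k\xi'(y_b)$ and sum over $b$. By Eqs. (25) and (6),
$$\begin{aligned}&\sum_c^*[y_c\xi''(y_c)-\xi'(y_c)]Y_c+(q_k/D_k^2-\lambda_k)z+\mu[y\xi'(y)]\\&\qquad+\sum_{b,c}^*B_k(bc;e)X_{bc}-\sum_l\sum_{e'}^*D_kD_l\big(\Lambda^{[k\wedge l]}_{ee'}\big)^2\mu_l(e')\approx0.\end{aligned}$$
Add half of this to Eq. (28a), and subtract half of Eq. (28b). All terms in $Y$ and $z$ cancel, and we are left with
$$\frac12\sum_{b,c}^*B_k(bc;e)X_{bc}+\sum_l\sum_{e'}^*K_{kl}(e,e')\,\mu_l(e')\approx0, \tag{29}$$
where
$$K_{kl}(e,e')=\xi\big(Q^{[k\wedge l]}_{ee'}\big)-\tfrac12D_kD_l\big(\Lambda^{[k\wedge l]}_{ee'}\big)^2.$$

### 5.5 Solution in the Replica Fourier Space

Appendix D shows that, with $r=a\cap b$,
$$K_{kl}=\sum_{j\le k\wedge l}\langle h^j_k,h^j_l\rangle_j\,\mathcal P_j,\qquad B_k(ab;e)=\sum_{j\le k}\langle\chi_r,h^j_k\rangle_j\,[\mathcal P_j(a,e)+\mathcal P_j(b,e)]. \tag{30}$$
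For each $j$ the functions $h^j_k$, $k\ge j$, are linearly independent, so their Gram matrix is invertible. Let $K^+$ be the kernel whose transforms are these inverses, extended by zero. Equation (30) gives
$$B^{\mathsf T}K^+K=B^{\mathsf T},\qquad B^{\mathsf T}K^+B=\widetilde A-A.$$
Apply $B^{\mathsf T}K^+$ to Eq. (29) and add the result to Eq. (27). This yields $(\widetilde AX)_{ab}\approx\partial_{ab}$.

Now apply $\widetilde A^{-1}$, using Eq. (25) once more. For every tree $T$ on $n$ replicas and every polynomial $\phi$ in their $X_{cd}$,
$$\nu[1_T\,X_{ab}\,\phi]=\sum_{c<d\le n}(\widetilde A^{-1})^{ab;cd}\,\nu\Big[1_T\frac{\partial\phi}{\partial X_{cd}}\Big]+o(1).$$
This is Wick's recursion. Since $\nu(T)$ has a positive limit, all conditional moments converge to those of the stated Gaussian vector. The Theorem follows. (QED)

## 6. Conclusion

For convex spherical models in zero field with a nondegenerate finite-step Parisi measure, the overlaps have Gaussian fluctuations about the saddle point, and the propagator is $\widetilde A^{-1}$. The Hessian of Ref. [6] is exact in the Replicon sector. In the LA sector its Gram matrices must be replaced by the projected ones of Eq. (11). For these models this confirms that the block sizes fluctuate, as proposed in Refs. [8, 9], and it supplies the components of the propagator beyond the longitudinal one.

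Convexity is used only in Eq. (13), but it excludes the pure models with odd $p$. External fields, marginal or continuous replica symmetry breaking, and Ising spins are not covered.

## Appendix A. Derivation of Eq. (13)

Let the slopes of $\ell$ be $-\theta_i$, with $\theta=\theta_0<\dots<\theta_M$, on the intervals delimited by $0=t_0\le\dots\le t_{M+1}=a$. The first interval may be empty. Put $v_i=\zeta'(t_i)$ and $\vartheta_i=t_iv_i-\zeta(t_i)$ for $i\ge1$, and $v_0=\vartheta_0=0$.

Use Guerra's interpolation [16, 17] with outermost exponent $\theta$. It replaces $\mathcal H$ by a linear field $z\cdot y$ whose increments have variances $N(v_{i+1}-v_i)$. Since $\zeta$ is convex, the remainder has the right sign for every $N$. The maximum is treated as the zero-temperature limit.

Let $\iota=0$ for the maximum and $\iota=1$ for the integral. For any $b>0$, the linear field satisfies
$$\log\mathcal Z\le\frac{|z|^2}{2Nb}+\frac N2\big[ba-\iota(1+\log b)\big]+C\log N.$$
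For the integral, this follows by restricting the Gaussian measure of variance $1/(Nb)$ to the shell $a\le|y|^2\le a+1/N$. Integrating over the increments bounds the left side of Eq. (13), up to $C\log N/N$, by
$$\frac12\Big[ba-\iota(1+\log b)+\sum_i\frac1{\theta_i}\log\frac{b_{i+1}}{b_i}-\sum_i\theta_i(\vartheta_{i+1}-\vartheta_i)\Big].$$
Here $b_{M+1}=b$ and $b_{i+1}-b_i=\theta_i(v_{i+1}-v_i)$, provided $b_0>0$.

We may first minimize the right side of Eq. (13) over the $t_i$, and over $\ell(a)$ when $\iota=0$. It diverges as $\ell(a)\to0$ or $\infty$ when $\iota=0$, and as $t_M\to a$ when $\iota=1$, so a minimizer exists. At the minimizer $v_i=\int_0^{t_i}\ell^{-2}$ for $i\le M+1-\iota$. If $t_i=0$, the one-sided condition gives this because $\zeta'(0)\ge0$.

We can therefore choose $b_i=1/\ell(t_i)$ for these $i$. On the corresponding intervals the logarithms equal $\int1/\ell$, and
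$$\theta_i(t_{i+1}v_{i+1}-t_iv_i)=\big[t\,b-\ell\,v\big]_i^{i+1}.$$
Summing over $i$ gives the right side of Eq. (13). The constants are uniform over the compact families of mixtures used above. (QED)

## Appendix B. Derivation of Eq. (19)

For $x\in\mathcal A_s$, the variable $H(x)$ is independent of the values and gradients at $m_j$, $j<k$, because $\xi(0)=\xi'(0)=0$. Given those gradients, the transverse components of $\nabla H(m_k)$ have variance $N(\lambda_k-\lambda_{k-1})$. Put $u^2=s^2/\Delta_k$. The planted field on $\mathcal A_s$ then has mean and mixture
$$N\big[p_k\xi(s)+D_ks\xi'(s)/\Delta_k\big],\qquad\zeta(t)=\xi(u^2+t)-t\,\xi'(s)^2D_{k-1}D_k/\Delta_k.$$
These formulas include $k=R+1$, where $D_k=0$.

Let $v=|s|\ge u^2$ and $L=D(v)$. If $v\le q_l$, take $\ell(t)=D(\max(v,u^2+t))$ in Eq. (13). Changing its initial slope from $0$ to $-\theta$ costs at most $\theta\xi(v)/2$, including the term $\theta\zeta(0)$. Up to this cost and the logarithmic error, $(\theta N)^{-1}\log\mathbb E^*w_l^\theta$ is at most
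$$\Psi=p_k\xi(s)+\frac{D_k}{\Delta_k}\Big[s\xi'(s)-\frac{D_{k-1}L}2\xi'(s)^2\Big]-\frac{u^2}{2L}+\mathcal J(v),$$
where
$$\mathcal J(t)=\frac12\Big[\xi'(t)L+\frac tL\Big]-E(t).$$

If $v>q_l$, take $\ell\equiv L$ instead. This gives $\mathcal J(q_l)$ in place of $\mathcal J(v)$, which is no larger. Indeed, on $[q_l,v]$,
$$2\mathcal J'=(D-L)\Big(\frac1{LD}-\xi''\Big)\ge-(D-L)f'',$$
and the integral of the right side is $-\alpha(v)f(v)\ge0$.

Maximizing over the value of $\xi'(s)$ bounds the two middle terms of $\Psi$ by $-p_ks^2/(2D_{k-1}L)$. Let $\phi(t)=\int_0^tD^{-2}$. We have $\alpha\le p_k$ on $[0,v)$, $f\le0$ and $\phi\le t/D^2$. Hence
$$2\mathcal J(v)=\int_0^v\alpha\Big(\frac t{D^2}-\phi\Big)-\alpha(v)f(v)\le p_k\big[v\phi(v)-2\xi(v)+f(v)\big].$$
Concavity of $D$ gives $\phi(v)\le v/(D_0L)$. Altogether,
$$\Psi\le p_k[\xi(s)-\xi(|s|)]+\frac{p_k}2\Big[f(|s|)-\frac{s^2}L\Big(\frac1{D_{k-1}}-\frac1{D_0}\Big)\Big].$$

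All three terms are nonpositive. For $k\ge2$ the last is at most $-cs^2$. For $k=1$ we have $f(|s|)\le-cs^2$ away from $|s|=q_1$. Near $s=-q_1$ the first term is strictly negative unless $\xi$ is even. Choosing $\theta$ small proves Eq. (19). (QED)

## Appendix C. Derivation of Eq. (20)

Write $q,p,\lambda,\kappa$ for the parameters of level $1$, and put $v=s^2/q$. Condition on $\nabla_\perp H(m)=0$. On $\mathcal A_s(m)$ the field $\mathcal H=H-H(sm/q)$ has mixture $\xi(v+t)-\xi(v)-t\xi'(s)^2/\lambda$. The pair $(\mathcal H,W)$ is independent of the values of $H$ on the line $\mathbb Rm$.

Let $\widetilde D$ equal $D$ on $[q,1]$, continued affinely to the left. Put $\widetilde E(v)=E_1+\frac12\int_q^v(\xi''\widetilde D+1/\widetilde D)$. Apply Eq. (13) to $\mathcal H$, with $\theta=p_2$ and $\ell=\widetilde D(v+\cdot)$. Since $p+b<p_2$, Hölder's inequality removes the factor $e^\Xi$ of Eq. (17). By Eq. (16), the left side of Eq. (20) is at most $N^Ce^{N\Psi_b}$, where
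$$\begin{aligned}\Psi_b(s,d)={}&\tfrac12\log\frac q{e\lambda}-\log d-\frac{\kappa d^2}2+bE_1+(p+b)\Big\{\frac{\widetilde D(v)}2\Big[\xi'(v)-\frac{\xi'(s)^2}\lambda\Big]-\widetilde E(v)\Big\}\\&+\frac1{2N}\operatorname{Var}\big[(p+b)H(sm/q)-bH(m)+Nd\rho\big].\end{aligned}$$
At $(s,d)=(q,D_1)$ we have $\Psi_b=\partial_d\Psi_b=0$ and $\partial_s\Psi_b=(1+b/p)\,\partial_s\Psi_0$.

Choose $s=q+\tau$ and $d=D_1-p\tau$. Up to a constant, $\Psi_0/p$ is the sum of the following four terms.

| Term | Coefficient of $\tau$ | Coefficient of $\tau^2$ |
|---|---|---|
| $\frac1p\big(\frac{d^2\lambda}{2q}-\log d\big)$ | $\frac1{D_1}-\frac{D_1\lambda}q$ | $\frac p{2D_1^2}+\frac{p\lambda}{2q}$ |
| $\frac dq\,s\xi'(s)$ | $\frac{D_1\lambda}q+D_1\kappa-p\lambda$ | $\frac{D_1\kappa}q+\frac{D_1\xi'''(q)}2-\frac{p\lambda}q-p\kappa$ |
| $\frac p2\xi(v)+\frac12\xi'(v)\widetilde D(v)-\widetilde E(v)$ | $(p-p_2)\lambda-\frac1{D_1}$ | $(p-p_2)\big(\frac\lambda{2q}+\kappa\big)-\frac1{2qD_1}-\frac{p_2}{D_1^2}$ |
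| $-\frac1{2\lambda}\xi'(s)^2\widetilde D(v)$ | $p_2\lambda-D_1\kappa$ | $2p_2\kappa+\frac{p_2\lambda}{2q}-\frac{D_1\kappa^2}{2\lambda}-\frac{D_1\xi'''(q)}2$ |

The linear coefficients sum to zero. Put $\varepsilon=1-\kappa D_1^2>0$, and use $\lambda=q/(D_0D_1)$ and $D_0=D_1+pq$. The quadratic coefficients then sum to
$$-\frac\varepsilon{D_1^2}\Big(p_2-p+\frac{D_0\varepsilon}{2q}\Big)<0.$$
By continuity, $\Psi_b\le-c\tau^2$ for small $b$ and $\tau$. (QED)

## Appendix D. Derivation of Eqs. (11) and (30)

Fix $j$ and put $I_i=\langle\chi_i,\chi_i\rangle_j$. For $i<j$ we have $I_i=\lambda_i/D_{j-1}$. For $j\le i\le R$, integrating interval by interval with Eqs. (2) and (3) gives
$$\sum_{t=j}^ip_t(\lambda_t^2-\lambda_{t-1}^2)=\frac{2\lambda_i}{D_i}-2I_i,\qquad\sum_{t=j}^ip_t[\xi(q_t)-\xi(q_{t-1})]=\int_0^{q_i}\frac{D^{(j)}}{D^2}-\lambda_iD_i.$$

For $j\le k\le l$, Eq. (5) therefore gives
$$(K_{kl})_{\hat j}=\int_0^{q_k}\frac{D^{(j)}}{D^2}-(D_k+D_l)\lambda_k+D_kD_lI_k=\langle h^j_k,h^j_l\rangle_j.$$

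The kernel $B_k$ depends on $r=a\cap b$ and $t=\max(a\cap e,b\cap e)$, through $B_t=D_k\lambda_{t\wedge k}\lambda_{t\wedge k\wedge r}$. The three-replica transform of Ref. [6, Sec. 4.3] reads
$$B_k=\tfrac12\sum_jB_{\hat j}\,[\mathcal P_j(a,e)+\mathcal P_j(b,e)],\qquad B_{\hat j}=\sum_{t\ge j}p^{(r)}_t(B_t-B_{t-1}).$$
It vanishes for $j>k$. For $j\le k$ and $i=r\wedge k$, the first sum above and Eq. (2) give
$$B_{\hat j}=2(\lambda_i-D_kI_i)=2\langle\chi_r,h^j_k\rangle_j.$$
This proves Eq. (30).

Finally let $i=r\wedge s$. Since $(Q^{-1})_t=-\lambda_t$, the LA transform of Eq. (7), computed as in Ref. [6, Sec. 6], is
$$A^{r,s}_{\hat j}=-\frac{4\lambda_i}{D_{j-1}}\quad(j>i),\qquad A^{r,s}_{\hat j}=2\sum_{t=j}^ip_t(\lambda_t^2-\lambda_{t-1}^2)-\frac{4\lambda_i}{D_i}\quad(j\le i).$$
Both expressions equal $-4I_i$. The correction in Eq. (9) is written as an inverse LA transform, with coefficients $4\langle\chi_r,\Pi_j\chi_s\rangle_j$. Equation (11) follows. (QED)

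## Appendix E. Fluctuations with One Step of Replica Symmetry Breaking

Let $R=1$ and $L_i=\int_0^{q_1}(q_1-t)^iD(t)^{-3}dt$. Pairs with $r=0$ decouple from pairs with $r=1$. For the latter, the Replicon, Anomalous and corrected Longitudinal eigenvalues are
$$\Lambda_{\rm R}=D_1^{-2}-\kappa_1,\qquad\Lambda_{\rm A}=\Lambda_{\rm R}+(2-p_1)\frac{\lambda_1}{D_1},\qquad\widetilde\Lambda_{\rm L}=\Lambda_{\rm R}+2(1-p_1)\Big(L_0-\frac{L_1^2}{L_2}\Big).$$
The uncorrected eigenvalue $\Lambda_{\rm L}$ lacks the term $L_1^2/L_2$.

For replicas in one pure state, write the limiting covariances of $(X_{12},X_{34})$, $(X_{12},X_{13})$ and $(X_{12},X_{12})$ as $v_0$, $v_0+v_1$ and $v_0+2v_1+v_2$. The three eigenvalues of this kernel are
$$v_2,\qquad v_2+(p_1-2)v_1,\qquad v_2+2(p_1-1)v_1+\tfrac12p_1(p_1-1)v_0.$$
The Theorem therefore gives
$$v_2=\frac1{\Lambda_{\rm R}},\qquad v_1=\frac{\lambda_1}{D_1\Lambda_{\rm R}\Lambda_{\rm A}},\qquad v_0=\frac2{p_1(1-p_1)}\Big[v_2-2(1-p_1)v_1-\frac1{\widetilde\Lambda_{\rm L}}\Big].$$
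The coefficient $v_0$ is the variance of the fluctuation common to all pairs in the state. The inverse Hessian overestimates it by
$$\frac2{p_1(1-p_1)}\Big(\frac1{\widetilde\Lambda_{\rm L}}-\frac1{\Lambda_{\rm L}}\Big)>0.$$

For a pure model put $\varepsilon=D_1^2\Lambda_{\rm R}$ and $u=\lambda_1D_1$. Homogeneity of $\xi$ gives
$$D_1^2\widetilde\Lambda_{\rm L}=\frac{\varepsilon\,[\varepsilon+(2-p_1)u]}{\varepsilon+p_1u},$$
and hence $v_0=0$. So in the pure model with even $p\ge4$, disjoint pairs in one state have asymptotically independent overlap fluctuations, whereas $A^{-1}$ predicts a positive correlation.

## References

[1] G. Parisi, Phys. Rev. Lett. **43**, 1754 (1979).

[2] J. R. L. de Almeida, D. J. Thouless, J. Phys. A **11**, 983 (1978).

[3] C. De Dominicis, I. Kondor, T. Temesvári, *Beyond the Sherrington-Kirkpatrick model*, cond-mat/9705215.

[4] T. Temesvári, C. De Dominicis, I. Kondor, J. Phys. A **27**, 7569 (1994).

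[5] C. De Dominicis, D. M. Carlucci, T. Temesvári, J. Phys. I France **7**, 105 (1997).

[6] A. Crisanti, C. De Dominicis, *Replica Fourier Transform: Properties and Applications*, arXiv:1410.4023.

[7] A. Crisanti, H.-J. Sommers, Z. Phys. B **87**, 341 (1992).

[8] Th. M. Nieuwenhuizen, *A puzzle on fluctuations of weights in spin glasses*, cond-mat/9504049.

[9] M. E. Ferrero, G. Parisi, P. Ranieri, *Fluctuations in a spin glass model with 1RSB*, cond-mat/9607186.

[10] M. Campellone, G. Parisi, M. A. Virasoro, arXiv:0911.1313; B. Derrida, P. Mottishaw, arXiv:1410.1432.

[11] F. Guerra, F. L. Toninelli, cond-mat/0201092; M. Talagrand, *Mean Field Models for Spin Glasses*, Vol. I (Springer, 2011).

[12] V. L. Nguyen, P. Sosoe, arXiv:1809.03675; B. Landon, P. Sosoe, arXiv:1905.03317.

[13] E. Subag, Invent. Math. **210**, 135 (2017); G. Ben Arous, E. Subag, O. Zeitouni, Comm. Pure Appl. Math. **73**, 1732 (2020).

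[14] E. Subag, *Free energy landscapes in spherical spin glasses*, arXiv:1804.10576.

[15] B. Huang, M. Sellke, *A constructive proof of the spherical Parisi formula*, arXiv:2311.15495.

[16] F. Guerra, Comm. Math. Phys. **233**, 1 (2003).

[17] M. Talagrand, Probab. Theory Relat. Fields **134**, 339 (2006).

[18] D. Panchenko, *The Sherrington-Kirkpatrick Model* (Springer, 2013).

[19] D. Panchenko, M. Talagrand, *On the overlap in the multiple spherical SK models*, math/0604082.

[20] A. Crisanti, L. Leuzzi, Phys. Rev. B **76**, 184417 (2007); A. Auffinger, Q. Zeng, arXiv:1802.02991.

[21] A. Auffinger, G. Ben Arous, J. Černý, Comm. Pure Appl. Math. **66**, 165 (2013).
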